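# Duality and Existence for Nondifferentiable Programming under a Slater Condition: A Direct Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the strong duality theorem of Parida and Sen. The theorem concerns the minimization of a differentiable convex function plus a support function under convex cone constraints. It assumes a Slater point and a subgradient of the objective in the interior of the polar of the domain cone. The primal and dual solutions are obtained together from one regularized minimization, without a theorem of the alternative, the bipolar theorem, or subdifferential calculus. The existence theorem of Parida and Sen is also recovered, under its Slater and growth conditions, with no convexity assumption on the objective.

**Key Words.** Support functions, cone constraints, Kuhn-Tucker conditions, quadratic regularization, strong duality.

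## 1. Introduction

Throughout, $P\subset\mathbb R^n$ and $Q\subset\mathbb R^m$ are nonempty closed convex cones, $S\subset\mathbb R^n$ is nonempty, compact, and convex, and $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ are differentiable. For a cone $K$, put $K^*=\{a: a^Tz\ge0 \text{ for all } z\in K\}$. Parida and Sen (Ref. 1) study the program

$$
\text{(P):}\quad \text{minimize } F(x)=f(x)+h(x),\quad\text{subject to } x\in X,
$$

where

$$
X=\{x\in P: g(x)\in Q^*\},\qquad h(x)=\max_{y\in S}x^Ty .
$$

The function $h$ is convex and continuous. We use the notation

$$
\partial h(x)=\{y\in S: x^Ty=h(x)\},\qquad \partial F(x)=\nabla f(x)+\partial h(x).
$$

Directly from these definitions,

$$
h(x+d)\ge h(x)+d^Ty,\qquad\text{for all } y\in\partial h(x),\ d\in\mathbb R^n. \tag{1}
$$

The map $g$ is $Q^*$-concave on a convex set if $u^Tg$ is concave there for each $u\in Q$. The columns of the matrix $A(x)$ are the gradients of the components of $g$. A prime denotes a one-sided directional derivative, and $|\cdot|$ is the Euclidean norm.

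Two problems accompany (P). The stationary point problem is

$$
\begin{aligned}
\text{(STP):}\quad&\text{find } x\in X,\ u\in Q \text{ with } u^Tg(x)=0 \text{ and}\\
&(F-u^Tg)'(x;d)\ge0,\quad\text{for all } d\in P-x.
\end{aligned}
$$

The dual problem is

$$
\begin{aligned}
\text{(D):}\quad&\text{maximize } G(x,u,y)=f(x)-u^Tg(x)-x^T(\nabla f(x)-A(x)u),\\
&\text{subject to } \nabla f(x)-A(x)u+y\in P^*,\quad u\in Q,\quad y\in S,\quad x\in C.
\end{aligned}
$$

Here $C\supset P$ is any convex set on which $f$ is convex and $g$ is $Q^*$-concave. Under the assumptions of Ref. 1, one may take $C=P$; if those assumptions hold globally, one may take $C=\mathbb R^n$. The range of $x$ is left implicit in Ref. 1, and Remark 4.2 shows that it has to be specified.

The main result of Ref. 1 is its Theorem 4.3. Under the convexity assumptions just stated, if some $\bar x\in P$ satisfies $g(\bar x)\in\operatorname{int}Q^*$ and $\partial F(\bar x)\cap\operatorname{int}P^*\ne\emptyset$, then (P) and (D) have optimal solutions and equal values. This continues work of Mond (Ref. 2) and Schechter (Ref. 3). The original proof passes through a theorem of the alternative, a truncated program with an extra multiplier, and the monotonicity of $\partial F$.

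Three standard methods offer other proofs.

(i) Convex analysis (Ref. 4, Sections 23, 28, and 29) gives the usual short route. One first shows that (P) has a solution. Then $u$ comes from a supporting hyperplane, and $y$ from the subdifferential sum rule or from a further perturbation variable. The identity $Q^{**}=Q$ and the recovery of $S$ from $h$ are needed to place the multipliers in $Q$ and $S$.

(ii) The penalty method of McShane (Ref. 5) is presented for cones by Haeser and dos Santos (Ref. 6). It starts from a given optimal solution of a continuously differentiable problem. It uses Moreau's decomposition, the derivative of the squared distance to a cone, convergence of the penalized minimizers to the given solution, and a normalization argument to bound the multipliers.

(iii) One may prove a minimax theorem on compact sets and then remove the compactness by truncation. For the first step, see Karlin (Ref. 7) or the recent treatment of Calder (Ref. 8); for both steps, see Ekeland and Temam (Ref. 9, Chapter VI).

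The proof below borrows two classical devices. One is quadratic regularization in the multipliers, which is the penalty of Refs. 5 and 6 in the variable $u$ and Moreau's smoothing (Ref. 10) in the variable $y$. The other is the comparison along a segment in (6), which comes from the minimax proofs in Refs. 7 and 9.

The simplification lies in applying these devices to the pair $(u,y)$ on the whole of $Q\times S$. The multipliers then lie in the right sets by construction, so the separation results in (i) are not needed. The regularized function is never differentiated, and one inequality, (8), bounds the primal and dual variables at once. This removes the auxiliary arguments in (ii), the truncation in (iii), and the separate existence proof for (P).

The strong duality theorem depends only on Theorem 2.1 and the few lines proving Theorems 3.2 and 4.1. The remaining theorems recover the necessary conditions, the general existence theorem, and the direct duality theorem of Ref. 1. From Theorem 2.2 on, our theorems carry the numbers of their counterparts there.

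## 2. Optimality Conditions

We record three elementary facts, in which $K$ is a nonempty closed convex cone.

(a) If $a\in\operatorname{int}K^*$, there is $\delta>0$ with $a^Tz\ge\delta|z|$ for all $z\in K$. Indeed, if the closed ball of radius $\delta$ about $a$ lies in $K^*$, then $(a-\delta z/|z|)^Tz\ge0$ for nonzero $z\in K$.

(b) If $z^0$ minimizes $a^Tz$ over $K$, then $a\in K^*$ and $a^Tz^0=0$. Indeed, a linear function bounded below on a cone is nonnegative there, and it vanishes at the origin.

(c) Every point $v$ has a unique nearest point $\pi(v)$ in a given nonempty closed convex set, and $\pi$ is continuous. A nearest point exists by compactness, and the midpoint of two distinct ones would be nearer. If $v_j\to v$, the inequality $|v_j-\pi(v_j)|\le|v_j-\pi(v)|$ shows that the sequence $\pi(v_j)$ is bounded and that all its cluster points equal $\pi(v)$.

Put $W=Q\times S$. For $w=(u,y)\in W$, let

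$$
L(x,w)=f(x)+x^Ty-u^Tg(x),\qquad \nabla_xL(x,w)=\nabla f(x)-A(x)u+y .
$$

Then

$$
L(x,w)\le F(x),\qquad\text{for all } x\in X,\ w\in W. \tag{2}
$$

We call $(x,u,y)\in P\times Q\times S$ a *Kuhn-Tucker point* if

$$
g(x)\in Q^*,\qquad u^Tg(x)=0,\qquad y\in\partial h(x), \tag{3a}
$$

$$
\nabla_xL(x,w)\in P^*,\qquad x^T\nabla_xL(x,w)=0. \tag{3b}
$$

At such a point, $L(x,w)=F(x)$. Also, $(x,u)$ solves (STP), because (1) and (3b) give

$$
(F-u^Tg)'(x;z-x)\ge(z-x)^T\nabla_xL(x,w)\ge0,\qquad\text{for all } z\in P. \tag{4}
$$

**Condition 2.1. Slater Condition.** The map $g$ is $Q^*$-concave on $P$, and $g(\hat x)\in\operatorname{int}Q^*$ for some $\hat x\in P$.

Under this condition, $X$ is nonempty, closed, and convex.

**Theorem 2.1.** Assume Condition 2.1. Let $f$ be convex on $P$, and let $F(x)\to\infty$ as $|x|\to\infty$ in $P$. Then there is a Kuhn-Tucker point $(x^0,u^0,y^0)$ with $x^0$ optimal for (P).

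**Proof.** For $0<\varepsilon\le1$, define

$$
L_\varepsilon(x,w)=L(x,w)-\tfrac{\varepsilon}{2}|w|^2,\qquad \Phi_\varepsilon(x)=\max_{w\in W}L_\varepsilon(x,w).
$$

Completing the square shows that the maximum is attained at the point $\omega_\varepsilon(x)$ of $W$ nearest to $(-g(x),x)/\varepsilon$. By (c), $\omega_\varepsilon$ and $\Phi_\varepsilon$ are continuous. The choice $w=(0,y)$, with $y\in\partial h(x)$, gives

$$
\Phi_\varepsilon(x)\ge F(x)-c,\qquad\text{where } c=\tfrac12\max_{y\in S}|y|^2. \tag{5}
$$

Hence $\Phi_\varepsilon$ attains its minimum over $P$ at some $x_\varepsilon$. Put $w_\varepsilon=(u_\varepsilon,y_\varepsilon)=\omega_\varepsilon(x_\varepsilon)$.

Fix $x\in P$. For $0<t<1$, let $z=(1-t)x_\varepsilon+tx$ and $\tilde w=\omega_\varepsilon(z)$. Since $L_\varepsilon(\cdot,\tilde w)$ is convex on $P$,

$$
\begin{aligned}
\Phi_\varepsilon(x_\varepsilon)\le\Phi_\varepsilon(z)=L_\varepsilon(z,\tilde w)
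&\le(1-t)L_\varepsilon(x_\varepsilon,\tilde w)+tL_\varepsilon(x,\tilde w)\\
&\le(1-t)\Phi_\varepsilon(x_\varepsilon)+tL(x,\tilde w).
\end{aligned} \tag{6}
$$

Thus $\Phi_\varepsilon(x_\varepsilon)\le L(x,\tilde w)$. As $t\to0$, we have $\tilde w\to w_\varepsilon$, and therefore

$$
L_\varepsilon(x_\varepsilon,w)\le\Phi_\varepsilon(x_\varepsilon)\le L(x,w_\varepsilon),\qquad\text{for all } x\in P,\ w\in W. \tag{7}
$$

Take $x=\hat x$ in (7). With (5) and $\hat x^Ty_\varepsilon\le h(\hat x)$, this yields

$$
F(x_\varepsilon)+u_\varepsilon^Tg(\hat x)\le F(\hat x)+c. \tag{8}
$$

By (a), the second term is at least $\delta|u_\varepsilon|$, with $\delta>0$ independent of $\varepsilon$. So (8) bounds first $x_\varepsilon$ and then $u_\varepsilon$, while $y_\varepsilon$ stays in $S$. Along some sequence $\varepsilon\to0$, the points $(x_\varepsilon,w_\varepsilon)$ therefore converge to a point $(x^0,w^0)\in P\times W$, where $w^0=(u^0,y^0)$. In the limit, (7) reads

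$$
L(x^0,w)\le L(x,w^0),\qquad\text{for all } x\in P,\ w\in W. \tag{9}
$$

With $x=x^0$, this says that $y^0$ maximizes $y^Tx^0$ over $S$ and that $u^0$ minimizes $u^Tg(x^0)$ over $Q$. By (b), we get (3a). With $w=w^0$, it says that $x^0$ minimizes $L(\cdot,w^0)$ over $P$. Hence $(x-x^0)^T\nabla_xL(x^0,w^0)\ge0$ for all $x\in P$, and (b) gives (3b). Finally, by (3a), (9), and (2),

$$
F(x^0)=L(x^0,w^0)\le L(x,w^0)\le F(x),\qquad\text{for all } x\in X. \qquad\square
$$

Necessary conditions for a nonconvex $f$ follow by linearization. As in penalty proofs (Ref. 6), a quadratic term isolates the given solution.

**Theorem 2.2.** Under Condition 2.1, every optimal solution $x^0$ of (P) extends to a Kuhn-Tucker point $(x^0,u^0,y^0)$. In particular, $(x^0,u^0)$ solves (STP).

**Proof.** Let $x\in X$. Since $X$ and $h$ are convex, we have, as $t\downarrow0$,

$$
0\le F(x^0+t(x-x^0))-F(x^0)\le t\left[(x-x^0)^T\nabla f(x^0)+h(x)-h(x^0)\right]+o(t).
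$$

The bracket is therefore nonnegative. Consequently, $x^0$ is the only optimal solution of the program obtained from (P) by replacing $f$ with

$$
\tilde f(x)=x^T\nabla f(x^0)+|x-x^0|^2 .
$$

The function $\tilde f$ is convex, and $\tilde f+h$ tends to infinity with $|x|$, by (1). Theorem 2.1 thus gives a Kuhn-Tucker point $(x^0,u^0,y^0)$ of the new program. Since $\nabla\tilde f(x^0)=\nabla f(x^0)$, it is also one of (P). $\square$

**Remark 2.1.** Equations (6) and (14) of Ref. 1 represent $h'(x^0;d)$ as $d^Ty^0$ with a single $y^0$ for all directions $d$. In general, the representing vector depends on $d$, as $h(x)=|x|$ at the origin shows. A further argument is therefore needed there to obtain a dual feasible point. Here a single $y^0$ arises as the limit of the $y_\varepsilon$.

## 3. Existence Results

**Theorem 3.1.** Assume Condition 2.1, and let $p\in\operatorname{int}P^*$, $\bar x\in X$, and $r\ge0$. Suppose that each $x\in X$ with $p^T(x-\bar x)>r$ satisfies

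$$
(x-\bar x)^T\eta\ge0,\qquad\text{for some } \eta\in\partial F(x). \tag{10}
$$

Then (P) has an optimal solution and (STP) has a solution, whether or not $f$ is convex.

**Proof.** The set $X_r=\{x\in X:p^T(x-\bar x)\le r\}$ contains $\bar x$ and is compact by (a). Given $x\in X\setminus X_r$, put

$$
d=x-\bar x,\qquad s=r/(p^Td)\in[0,1),\qquad \varphi(t)=F(\bar x+td).
$$

For $s<t<1$, hypothesis (10) applies at $\bar x+td$. Together with (1), it shows that the right derivative of $\varphi$ at $t$ is nonnegative. Hence, for $\varepsilon>0$ and $s<a<1$, the continuous function $\varphi(t)+\varepsilon t$ can attain its maximum over $[a,1]$ only at $t=1$. Letting $\varepsilon\to0$ and $a\to s$, we obtain

$$
F(\bar x+sd)\le F(x),\qquad \bar x+sd\in X_r .
$$

A minimizer of $F$ over $X_r$ is therefore optimal for (P), and Theorem 2.2 supplies a solution of (STP). $\square$

**Remark 3.1.** The hypothesis used in the proof of Theorem 3.1 of Ref. 1 is that $(x-\bar x)^T\eta\ge0$ for every $\eta\in\partial F(x)$ and every $x\in X$ with $p^T(x-\bar x)\ge r$. This implies (10). An optimal solution is obtained there only for convex $f$.

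**Theorem 3.2.** Assume Condition 2.1, and let $f$ be convex on $P$. If $\partial F(\bar x)$ meets $\operatorname{int}P^*$ for some $\bar x\in P$, then there is a Kuhn-Tucker point $(x^0,u^0,y^0)$ such that $x^0$ is optimal for (P) and $(x^0,u^0)$ solves (STP).

**Proof.** Choose $\xi\in\partial F(\bar x)\cap\operatorname{int}P^*$. By the convexity of $f$, (1), and (a), there is $\delta>0$ such that

$$
F(x)\ge F(\bar x)+\xi^T(x-\bar x)\ge F(\bar x)-\xi^T\bar x+\delta|x|,\qquad\text{for all } x\in P.
$$

Now apply Theorem 2.1 and (4). $\square$

**Remark 3.2.** Boundedness below cannot replace the growth hypotheses of this section, even for quadratic $f$ and polyhedral $X$. On the strip $x_1\ge0$, $0\le x_2\le1$, the function

$$
F(x)=(x_1^2+x_2^2)^{1/2}-x_1x_2+(1-x_2)
$$

is positive, but it tends to $0$ along the line $x_2=1$ as $x_1\to\infty$. On that line, $F$ agrees with a quadratic form plus the Euclidean norm. Thus the attainment result for such functions in the companion paper (Ref. 11, Theorem 1 and Corollary 1) fails as stated for indefinite forms.

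## 4. Duality Theory

In this section, $f$ is convex and $g$ is $Q^*$-concave on the convex set $C\supset P$ that appears in (D).

**Theorem 4.1.** If $x$ is feasible for (P) and $(z,u,y)$ is feasible for (D), then $F(x)\ge G(z,u,y)$. Moreover, every Kuhn-Tucker point $(x^0,u^0,y^0)$ is optimal for (D), $x^0$ is optimal for (P), and the two values agree.

**Proof.** Put $w=(u,y)$ and $v=\nabla_xL(z,w)\in P^*$. By definition, $G(z,u,y)=L(z,w)-z^Tv$. From (2) and the convexity of $L(\cdot,w)$ on $C$,

$$
F(x)\ge L(x,w)\ge L(z,w)+(x-z)^Tv=G(z,u,y)+x^Tv\ge G(z,u,y).
$$

At a Kuhn-Tucker point, (3a) and (3b) give feasibility for both problems, together with $G=L=F$. The second assertion follows. $\square$

Theorems 2.2 and 4.1 together give the next result.

**Theorem 4.2.** Under Condition 2.1, every optimal solution $x^0$ of (P) extends to an optimal solution $(x^0,u^0,y^0)$ of (D) with the same value.

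We can now conclude the proof of the main theorem.

**Theorem 4.3.** Suppose that some $\bar x\in P$ satisfies

$$
g(\bar x)\in\operatorname{int}Q^*,\qquad \partial F(\bar x)\cap\operatorname{int}P^*\ne\emptyset .
$$

Then (P) and (D) both have optimal solutions, and their optimal values are equal.

**Proof.** Condition 2.1 holds with $\hat x=\bar x$. Theorem 3.2 gives a Kuhn-Tucker point, and Theorem 4.1 applies to it. $\square$

**Remark 4.1.** Ref. 1 also assumes that $P$ and $Q$ are pointed. By (a), this already follows from the two interior conditions. Those conditions are described there as feasibility of (P) and (D), but feasibility alone is not sufficient. Take $P=\mathbb R^2_+$, $Q=\mathbb R_+$, $S=\{0\}$, $f(x)=x_1$, and $g(x)=x_1-e^{-x_2}$. Condition 2.1 holds, and (D) is feasible with $u=0$, yet the infimum $0$ of (P) is not attained.

**Remark 4.2.** If concavity of $g$ is assumed only on $P$, the variable $x$ in (D) cannot in general range over $\mathbb R^n$. Take $P=Q=\mathbb R_+$, $S=\{0\}$, $f(x)=x$, and $g(x)=1-x^3$. The hypotheses of Theorem 4.3 hold with $C=P$ and $\bar x=0$, and the value of (P) is $0$. For every $u\ge0$, however, the point $(-1,u,0)$ satisfies all the constraints of (D) except $x\in C$, and $G(-1,u,0)=u$.

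## References

1. PARIDA, J., and SEN, A., *Duality and Existence Theory for Nondifferentiable Programming*, Journal of Optimization Theory and Applications, Vol. 48, 1986.

2. MOND, B., *A Class of Nondifferentiable Mathematical Programming Problems*, Journal of Mathematical Analysis and Applications, Vol. 46, pp. 169–174, 1974.

3. SCHECHTER, M., *A Subgradient Duality Theorem*, Journal of Mathematical Analysis and Applications, Vol. 61, pp. 850–855, 1977.

4. ROCKAFELLAR, R. T., *Convex Analysis*, Princeton University Press, Princeton, New Jersey, 1970.

5. McSHANE, E. J., *The Lagrange Multiplier Rule*, American Mathematical Monthly, Vol. 80, pp. 922–925, 1973.

6. HAESER, G., and DOS SANTOS, D. O., *A Simple Proof of Existence of Lagrange Multipliers*, arXiv:2402.05335, 2024.

7. KARLIN, S., *Mathematical Methods and Theory in Games, Programming, and Economics*, Vol. 1, Addison-Wesley, Reading, Massachusetts, 1959.

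8. CALDER, J., *An Elementary Proof of a Minimax Theorem*, arXiv:2511.19416, 2025.

9. EKELAND, I., and TEMAM, R., *Convex Analysis and Variational Problems*, North-Holland, Amsterdam, 1976.

10. MOREAU, J. J., *Proximité et Dualité dans un Espace Hilbertien*, Bulletin de la Société Mathématique de France, Vol. 93, pp. 273–299, 1965.

11. PARIDA, J., and SEN, A., *On the Minimum of a Class of Nondifferentiable Functions*, received for publication February 23, 1985.
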